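# Controllability and Speed Control of an Autonomous Unicycle with a Single Actuator

Claude

*Autonomous unpublished manuscript*

**Abstract.** An axisymmetric wheel is considered whose only actuator pushes a point mass along the axle. Linearized about straight rolling, this ten-state system has a controllable subspace of dimension six. We prove that the nonlinear model is globally controllable in all ten states, for any masses and any stroke, outside the invariant set where the yaw and pitch rates both vanish. Here the wheel is not horizontal, rolling is ideal, and collisions of the mass with the ground are ignored. Outside the same set, we give a necessary and sufficient condition for small-time local controllability of the six essential states at a steady motion. Any two straight rolling states of nonzero speed can be joined with arbitrarily small force, tilt and stroke, and hence without slip or collision. If the force and the lateral motion are bounded by ε, the minimum time between two distinct speeds of the same sign has exact order ε⁻⁴. Finally, straight rolling at nonzero speed can be locally stabilized, including speed, heading and lane, by continuous time-periodic feedback, but not by continuous time-invariant state feedback.

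## I. Introduction

A robot that travels on one wheel has to balance, steer and regulate its speed through a single contact with the ground. Each actuator adds weight and complexity, so it is natural to ask how many of these tasks one actuator can perform.

Several designs have been analyzed. Zenkov, Bloch and Marsden [1] stabilized slow upright motion with a lateral pendulum, while the unicycle in [2] has three input torques. Vizi, Orosz, Takács and Stépán [3] proposed a minimal design, consisting of a wheel and a point mass driven along its axle. They showed that the linearization about straight rolling has controllability rank six in ten dimensions, with the speed among the unreachable quantities. They then designed linear controllers for six outputs. Path following was added in [4]. In [5], [6], a second actuator was introduced to control the longitudinal motion. The controllers in [3]–[6] are based on linearization and are tested on the nonlinear equations by simulation. We know of no earlier nonlinear controllability theorem for the model of [3].

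Changes of shape can alter the momentum of a nonholonomic system [7], and a moving mass has been used to steer the Chaplygin sleigh [8]. The difficulty for the unicycle is that it has two shape variables, the tilt and the mass position, and only one is actuated. Moreover, the linear, quadratic and cubic terms produce no net change of speed between straight rolling states.

In this study, we replace the linear output controllability result of [3] by global controllability of the full nonlinear model outside one invariant set (Theorem 1). We determine which steady states outside this set are locally controllable (Theorem 2). For straight rolling at nonzero speed, we find the order of the time needed to change speed with small motions (Theorem 3), and we prove local stabilizability of speed, heading and lane together (Theorem 4).

Several methods are borrowed. Recurrence was used to prove controllability by Lobry [9] and Bonnard [10]. The fact that a rolling disc almost never falls flat is due to Afonin and Kozlov [11], see also [12], and we adapt the idea of deducing it from an invariant measure. Treating a coordinate as the input is standard [13]. The local arguments use the return method and power series expansions [14]. The main new steps are a rank calculation performed with the mass at infinity, and a function whose rate of change is quartic in the lateral motion.

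Section II presents the model and its basic properties. Section III treats controllability, and Section IV treats speed control. Section V concludes the paper. The longer calculations are in the appendices.

## II. Modeling the unicycle

### A. Governing equations

The wheel has mass $m$, radius $R$ and principal moments of inertia $mR^2(a,c,a)$, where $a,c>0$. The disc in [3] has $a=1/4$ and $c=1/2$. The point mass $m_0=\mu m$, $\mu>0$, is at signed distance $r$ from the wheel center, and it is driven by the internal force $u$. We use units in which $m=R=g=1$.

The yaw and pitch angles $\psi,\varphi$ are taken modulo $2\pi$, and the tilt satisfies $|\vartheta|<\pi/2$. The contact point is $(x,y)$. As in the equations of [3], the rolling constraint is always enforced and the ground does not obstruct the mass. Corollary 1 addresses these idealizations.

The pseudovelocities of [3] are
$$
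\omega_1=\dot\vartheta,\qquad \omega_2=\dot\varphi+\dot\psi\sin\vartheta,\qquad \omega_3=\dot\psi\cos\vartheta,\qquad \sigma=\dot r-\dot\vartheta .
$$
Define
$$
\begin{aligned}
A&=1+c+\mu, & D&=1+a+\mu+\mu r^2,\\
E&=aA+(1+c)\mu r^2, & N&=E\cos^2\vartheta,\\
Y&=\mu r\cos\vartheta-(1+\mu)\sin\vartheta,\quad & Z&=\mu r\sin\vartheta+(1+\mu)\cos\vartheta ,
\end{aligned}
$$
and let $D_0,E_0$ be the values of $D,E$ at $r=0$. We replace $\omega_1,\omega_2,\omega_3$ by
$$
K=D\dot\vartheta-\mu\dot r,\qquad p=A\omega_2-\mu r\omega_3,\qquad n=N\dot\psi ,
$$
so that
$$
\omega_1=\frac{K+\mu\sigma}{D-\mu},\qquad \omega_3=\frac{n}{E\cos\vartheta},\qquad \omega_2=\frac{p+\mu r\omega_3}{A}.
$$

By Appendix A, the *essential state* $\mathbf x=(\vartheta,r,K,\sigma,p,n)$ satisfies
$$
\begin{aligned}
\dot\vartheta&=\omega_1, & \dot r&=\sigma+\omega_1,\\
\dot K&=\tau, & \dot\sigma&=r\omega_1^2+r\omega_3^2-\omega_2\omega_3-\sin\vartheta+u/\mu,\\
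\dot p&=n\dot Y/N,\quad & \dot n&=-cp\,\dot\vartheta\cos\vartheta ,
\end{aligned}\tag{1}
$$
where
$$
\tau(\vartheta,r,p,n)=\omega_3\Big(p-\frac{E\omega_3-\mu rp}{A}\tan\vartheta\Big)-Y. \tag{2}
$$
The *hidden state* $\gamma=(x,y,\psi,\varphi)$ satisfies
$$
\dot\psi=\frac nN,\qquad \dot\varphi=\frac{p+(Y-c\sin\vartheta)\dot\psi}{A},\qquad \dot x=\dot\varphi\cos\psi,\qquad \dot y=\dot\varphi\sin\psi . \tag{3}
$$
We regard $\gamma$ as an element of the group $\Gamma=SE(2)\times S^1$. A motion multiplies $\gamma$ on the right by a *displacement*, which depends only on $\mathbf x(t)$.

Three properties are used repeatedly.

First, the equations for $(p,n)$ are linear and homogeneous along any motion. Thus the set $p=n=0$, which is the set $\dot\psi=\dot\varphi=0$, can be neither entered nor left.

Second, motions can be *reversed*. The equations are unchanged when time is reversed and the signs of $K,\sigma,\psi,\varphi,x$ are flipped. On essential states, this reflection fixes precisely those with $K=\sigma=0$, equivalently $K=\dot r=0$.

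Third, every function $h(\vartheta,r,p,n)$ satisfies
$$
\dot h=\dot\vartheta\,X_\vartheta h+\dot r\,X_rh=\dot r\,Gh+\frac KD X_\vartheta h, \tag{4}
$$
with the vector fields
$$
X_\vartheta=\partial_\vartheta-\frac{Zn}{N}\partial_p-cp\cos\vartheta\,\partial_n,\qquad
X_r=\partial_r+\frac{\mu n}{E\cos\vartheta}\partial_p,\qquad
G=X_r+\frac\mu D X_\vartheta .
$$
The field $G$ describes a very fast shift of the mass. Direct differentiation gives
$$
[X_r,X_\vartheta]=\frac{c\mu}{E}B,\qquad B=(p+bn)\partial_p-n\partial_n, \tag{5}
$$
where $b=2\big[(1+c)(1+\mu)r\cos\vartheta-aA\sin\vartheta\big]/(cN)$.

### B. Steady states

A steady state is an equilibrium $\mathbf x_*$ of (1) under a constant force $u_*$. It is characterized by
$$
K=\sigma=\tau=0,\qquad u_*=\mu(\sin\vartheta+\omega_2\omega_3-r\omega_3^2).
$$
The *upright* steady states have $\vartheta=0$ and $\mu r=p\dot\psi$, so they are parametrized by $(p,\dot\psi)$. They include three families with $u_*=0$ found in [3]:

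- straight rolling, with $\dot\psi=0$ and speed $p/A$;
- spinning on the spot, with $p=0$;
- non-tilted turning, with $\dot\psi^2=\mu/(1+c)$.

### C. Accessibility and recurrence

Append the equation $\dot t=1$ to (1), (3), and write the resulting vector field as $f_0+uf_1$.

**Lemma 1.** *The Lie algebra generated by $f_0,f_1$ has full rank eleven at every point with $(p,n)\ne(0,0)$. Moreover, $\tau$ does not vanish identically on any arc of an integral curve of $G$.*

The proof is in Appendix B. The rank is unchanged if $f_0,f_1$ are replaced by the two fields given by $u=u_0(\mathbf x)$ and $u=u_0(\mathbf x)+\delta$, with $u_0$ smooth and $\delta\neq0$. Indeed, the brackets of both pairs generate the same module over the smooth functions. Full rank also passes to the subsystem (1) by projection.

We use two classical facts about a family of vector fields of full Lie rank [15, Chs. 5, 8].

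- *Chow's theorem:* on a connected manifold, any two points are joined by forward and backward flows of the family.
- *Krener's theorem:* the set reachable from a point by forward flows, in arbitrarily short time and within any neighborhood of the point, has nonempty interior. The same holds for backward flows.

Let the *stroke* $I$ be any nonempty open interval, and put
$$
\mathcal B_I=\{\mathbf x:\ |\vartheta|<\pi/2,\ r\in I,\ (p,n)\ne(0,0)\}.
$$
This set is open and connected. A point is *recurrent* for a flow $\phi_t$ if its solution exists for all $t\ge0$ and $\phi_{t_j}(\mathbf x)\to\mathbf x$ for some $t_j\to\infty$.

**Lemma 2.** *Let $V:I\to\mathbb R$ be smooth, with $V(r)-\mu|r|\to+\infty$ at both ends of $I$. For $u=-V'(r)$, almost every point of $\mathcal B_I$ is recurrent.*

The proof is in Appendix C.

## III. Controllability of the unicycle

### A. Global controllability

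We first reduce the problem to the essential dynamics. Consider a class of motions in an open set $\mathcal U\subset\mathcal B_{\mathbb R}$, defined by conditions on $\mathbf x$ and $u$ and closed under concatenation. Assume that it contains all motions in $\mathcal U$ obtained by switching between two fixed laws $u_0(\mathbf x)$ and $u_0(\mathbf x)+\delta$.

**Lemma 3.** *Suppose that all essential states near $\mathbf x_1\in\mathcal U$ can be steered to $\mathbf x_1$ within the class. Then, for every $\gamma\in\Gamma$ and every sufficiently large $T$, the class contains a loop at $\mathbf x_1$ with displacement $\gamma$ and duration $T$.*

*Proof.* The pairs (displacement, duration) of loops form a semigroup $S\subset\Gamma\times\mathbb R$. By Lemma 1 and Krener's theorem, a product of open sets of essential states, hidden states and times is reachable, with the first factor close to $\mathbf x_1$. Fix a point of the first factor and a motion from it back to $\mathbf x_1$. This shows that $S\supset O\times\Lambda$, with $O$ open and $\Lambda\subset(0,\infty)$ an open interval.

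Elements of finite order are dense in $\Gamma$, since they include all elements whose two angles are nonzero rational multiples of $2\pi$ modulo $2\pi$. Hence some power $O^k$ is a neighborhood of the identity. As $\Gamma$ is connected, the sets $O^{jk}$ increase to $\Gamma$. Finally, $S\supset O^{jk}\times jk\Lambda$, and consecutive intervals $jk\Lambda$ overlap for large $j$. ∎

**Theorem 1.** *Let $a,c,\mu>0$, and let $I$ be any stroke. Any state in $\mathcal B_I\times\Gamma$ can be steered exactly to any other, within this set, in every sufficiently long time. The excluded set $\dot\psi=\dot\varphi=0$ can be neither entered nor left.*

*More precisely, let $V:I\to\mathbb R$ be smooth, with $V(r)-\mu'|r|\to+\infty$ at both ends of $I$ for some $\mu'>\mu$. For any $0<\delta<\mu'-\mu$, it suffices to use*
$$
u=-V'(r)+w(t),\qquad w(t)\in\{0,\delta\},
$$
*with finitely many switchings.*

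*Proof.* Such a $V$ exists for every $I$, and the invariance was noted in Section II-A. Fix $\mathbf x_0,\mathbf x_1\in\mathcal B_I$. Let $O$ be the interior of the set reachable from $\mathbf x_0$. It is nonempty by Krener's theorem. Both $O$ and its closure $\overline O$ in $\mathcal B_I$ are invariant under the two forward flows, wherever these are defined.

Let $\phi_t$ be either flow. Lemma 2 applies to it, with the potential $V$ or $V-\delta r$. Suppose that $\mathbf x\in O$ is recurrent and that $\phi_{-t}(\mathbf x)$ is defined, where $t>0$. Then
$$
\phi_{-t}(\mathbf x)=\lim_{j\to\infty}\phi_{t_j-t}(\mathbf x)\in\overline O .
$$
Recurrent points of $O$ are dense in $\overline O$, and $\phi_{-t}$ is continuous on an open domain. So $\overline O$ is also invariant under the backward flows, and Chow's theorem gives $\overline O=\mathcal B_I$.

The set of points that can be steered to $\mathbf x_1$ has nonempty interior, so it meets $O$. Thus $\mathbf x_0$ can be steered to $\mathbf x_1$. Since $\mathbf x_0$ was arbitrary, Lemma 3 applies and adjusts the hidden state and the arrival time. ∎

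The stroke may be arbitrarily short. If instead $I=\mathbb R$, any linear spring together with an arbitrarily weak on–off force suffices. The choice $V=u_1\sqrt{1+r^2}$ with $u_1>\mu$ shows that, for unlimited stroke, any bound on $|u|$ exceeding the weight $m_0g$ also suffices.

This result is not a consequence of ten-state local controllability along straight rolling. That property fails, because $\dot\varphi-\dot x=\dot\varphi(1-\cos\psi)$ cannot change sign near straight rolling at nonzero speed.

### B. Local controllability of steady states

We call a steady state *small-time locally controllable* (STLC) if, for all $T,\varepsilon>0$, any two essential states in some neighborhood of $\mathbf x_*$ can be joined in time at most $T$, with $|\mathbf x-\mathbf x_*|<\varepsilon$ and $|u-u_*|<\varepsilon$.

**Theorem 2.** *Let $\mathbf x_*$ be a steady state with $(p,n)\neq(0,0)$. There is a least $k\ge1$ such that $G^k\tau(\mathbf x_*)\ne0$, and $\mathbf x_*$ is STLC if and only if $k$ is odd.*

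The obstruction for even $k$ is of the type found by Sussmann and Stefani; see [16].

*Proof.* The integer $k$ exists by Lemma 1 and analyticity. Since $Gr=1$, the space of $(\vartheta,r,p,n)$ has local coordinates $(r,\xi)$, $\xi\in\mathbb R^3$, with $G\xi=0$ and $\xi(\mathbf x_*)=0$. In these coordinates, $\tau(r,0)$ has a zero of order $k$ at $r_*$.

Consider a motion that starts at $\mathbf x_*$ and stays near it. By (4), $|\dot\xi|\le C|K|$. Also $\dot K=\tau(r,0)+O(|\xi|)$. Setting $\Theta(t)=\int_0^t\tau(r(s),0)\,ds$, we obtain
$$
|K(t)-\Theta(t)|\le Ct^2\max_{[0,t]}|K| .
$$
Take $T$ so small that $CT^2\le1/3$. If $\tau(r(t),0)$ does not change sign, then $|\Theta|$ is nondecreasing. Hence $\max_{[0,t]}|K|\le\frac32|\Theta(t)|$, and
$$
|K(t)-\Theta(t)|\le\tfrac12|\Theta(t)|,\qquad 0\le t\le T. \tag{6}
$$
For even $k$, this shows that one sign of $K$ cannot be reached. So $\mathbf x_*$ is not STLC.

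Now let $k$ be odd. The force enters $\ddot r$ with a positive coefficient, so we may prescribe $r(t)$. Take
$$
r=r_*+\alpha\chi(t),\qquad |\alpha|\le\alpha_0,
$$
where $\chi\ge0$ is smooth, nonzero and supported in $(0,T)$. For small $\alpha_0$, the $\varepsilon$-bounds hold strictly. By (6), $K(T)$ has opposite nonzero signs at $\alpha=\pm\alpha_0$.

For a nearby initial state, add $(r(0)-r_*+t\dot r(0))\chi_0(t)$ to $r$, where the smooth cutoff $\chi_0$ is one near $0$ and zero near $T$. The signs and the bounds persist. By the intermediate value theorem, every state in some neighborhood $U_0$ of $\mathbf x_*$ can therefore be steered to $K=\dot r=0$, that is, to a fixed point of the reversal.

By Krener's theorem, an open subset of $U_0$ is reachable from $\mathbf x_*$ in time at most $T$. Choose a point in it and an input that takes this point to a fixed point $\mathbf x_2$ of the reversal. This input defines a local diffeomorphism of the state space. Hence a whole neighborhood $U_2$ of $\mathbf x_2$ is reachable from $\mathbf x_*$. Shrink $U_2$ so that it is symmetric under the reversal. Then every point of $U_2$ can also be steered to $\mathbf x_*$.

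An input that takes $\mathbf x_*$ to $\mathbf x_2$ takes some symmetric neighborhood $U$ of $\mathbf x_*$ into $U_2$. So every point of $U$ can be steered to $\mathbf x_*$ and, by reversal, reached from it. The bounds are preserved if the neighborhoods are small. The total time is at most $8T$, and $T$ was arbitrarily small. ∎

At an upright steady state, differentiating (2) and using $p\dot\psi=\mu r$ gives
$$
X_r\tau=\mu\Big(\dot\psi^2-1-\frac{2(1+c)\mu r^2}{E}\Big),\qquad
X_\vartheta\tau=(1+\mu)(1-\dot\psi^2)-\frac{E\dot\psi^2-\mu^2r^2}{A}-\frac{cp^2}{E}.
$$
Consequently,
$$
-\frac D\mu\,G\tau=a+\frac{cp^2+2(1+c)\mu r^2D}{E}+\frac{\mu r^2}{A}\big(1+c-\mu\dot\psi^2\big). \tag{7}
$$
This is positive if $r=0$ or $\mu\dot\psi^2\le1+c$. Thus straight rolling and upright spinning are STLC at every nonzero rate. Non-tilted turning, whose control was left open in [3], is STLC whenever $\mu\le1+c$. This includes the value $\mu=1/2$ used there.

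### C. Maneuvering with small forces

Call a motion *$\varepsilon$-gentle* if, at all times,
$$
|u|,\ |\vartheta|,\ |r|,\ |\dot\vartheta|,\ |\dot r|,\ |\dot\psi|<\varepsilon .
$$

**Corollary 1.** *Take two straight rolling states with nonzero speeds of either sign, and with arbitrary positions, headings and pitch angles. For every $\varepsilon>0$, they can be joined by an $\varepsilon$-gentle motion. Given any positive friction coefficient, the motion can be chosen so that the contact force stays strictly inside the friction cone and the mass stays above the ground.*

*Proof.* Fix $P$ larger than both values of $|p|$, and consider gentle motions with $|p|<P$. The upright steady states with $|p|<P$, $|\dot\psi|<\delta$ and $(p,\dot\psi)\ne(0,0)$ form a connected set. For small $\delta$ they are gentle, and they are STLC by (7). Mutual reachability is therefore an equivalence relation on this set with open classes, so it has a single class. Lemma 3, with the laws $u=0$ and $u=\varepsilon/2$, adjusts the hidden state.

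Resolved in the frame that yaws with the wheel, the contact force is a continuous function of $(\mathbf x,u)$. When $u$ and all essential states except $p$ vanish, it is vertical and equals the total weight. Compactness of $[-P,P]$ gives the friction claim for small $\varepsilon$. The height $\cos\vartheta+r\sin\vartheta$ of the mass is then close to one. ∎

## IV. Speed control of the unicycle

In this section, $p$ stays in a compact interval not containing zero. We use the closed subsystem of (1), (3) with the eight states
$$
\mathbf z=(\vartheta,r,K,\sigma,\psi,y,n,p),
$$
and we call the first six *lateral*. Straight rolling along the $x$ axis is the equilibrium $\mathbf z_*(p_0)=(0,\dots,0,p_0)$.

### A. A slowly varying quantity

Define $J=\frac12K^2+\Phi$, where
$$
\Phi=\Phi_0(p)-\frac{Y^2}{2}+\frac{an^2}{2cE_0}-\frac{anY}{cp},\qquad
\Phi_0(p)=\frac{p^2}{2}+\frac{aE_0}{c}\ln|p| .
$$
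Note that $\Phi_0'=p+aE_0/(cp)\ne0$. By (4),
$$
\dot J=W_\vartheta\dot\vartheta+W_r\dot r,\qquad
W_\vartheta=X_\vartheta\Phi+D\tau,\qquad W_r=X_r\Phi-\mu\tau . \tag{8}
$$
Both coefficients are odd under $(\vartheta,r,n)\mapsto-(\vartheta,r,n)$. To first order in these variables,
$$
\tau\simeq\frac{pn}{E_0}-Y,\qquad
X_r\Phi\simeq\mu\Big(\frac{pn}{E_0}-Y\Big),\qquad
X_\vartheta\Phi\simeq-D_0\Big(\frac{pn}{E_0}-Y\Big).
$$
The linear terms in (8) cancel, and therefore
$$
W_\vartheta,\,W_r=O\big(|(\vartheta,r,n)|^3\big). \tag{9}
$$

### B. Speed change maneuver

Linearize at $\mathbf z_*(p_0)$ with zero initial perturbation, and put $\nu=cp_0^2/E_0$. Then $p=p_0$, $n=-cp_0\vartheta$, and
$$
D_0\ddot\vartheta+(\nu-1-\mu)\vartheta=\mu(\ddot r-r),\qquad
\dot\psi=-\frac{cp_0}{E_0}\vartheta,\qquad \dot y=\frac{p_0}{A}\psi ,
$$
with $u=\mu\big(\ddot r-\ddot\vartheta+(1-\nu/A)\vartheta\big)$. Every smooth function $\zeta(t)$ generates a solution
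$$
\vartheta=L_\vartheta(\partial_t)\zeta,\qquad r=L_r(\partial_t)\zeta,\qquad
y=-\frac{\mu\nu}{A}(\ddot\zeta-\zeta),\qquad \psi=\frac{A\dot y}{p_0}, \tag{10}
$$
where
$$
L_\vartheta(\lambda)=\mu\lambda^2(\lambda^2-1),\qquad L_r(\lambda)=\lambda^2(D_0\lambda^2+\nu-1-\mu).
$$

The lateral state is an invertible linear function of $(\zeta,\dots,\zeta^{(5)})$. Indeed, if $y,\psi,\vartheta,\dot\vartheta$ vanish at an instant, then $\zeta^{(j+2)}=\zeta^{(j)}$ for $0\le j\le3$, and $(r,\dot r)=(a+\nu)(\zeta,\dot\zeta)$. This recovers the output controllability found in [3].

Let $P_\vartheta(\vartheta,r)$ and $P_r(\vartheta,r)$ be the cubic parts of $W_\vartheta$ and $W_r$, evaluated at $p=p_0$ and $n=-cp_0\vartheta$. Along (10), define
$$
\mathcal I_3(\zeta)=\int\vartheta^2\dot r\,dt,\qquad
\mathcal I_4(\zeta)=\int\big(P_\vartheta\dot\vartheta+P_r\dot r\big)\,dt. \tag{11}
$$
Appendix D shows that every open time interval supports a smooth $\zeta$ for which both integrals are nonzero.

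**Lemma 4.** *Let $T>0$ and $p_0\neq0$. For small $\alpha\geq0$, there are smooth inputs on $[0,T]$, depending analytically on $\alpha$, that steer $\mathbf z_*(p_0)$ exactly to $\mathbf z_*(p_\alpha)$, where*
$$
p_\alpha=p_0+\kappa\alpha^4+O(\alpha^5),\qquad\kappa\ne0 .
$$
*The input and the deviation of the state are $O(\alpha)$. These estimates are locally uniform in $p_0$. The inputs belong to an eight-parameter linear family whose end-point map has invertible derivative at each of them with $\alpha>0$.*

*Proof.* Choose $\zeta$ supported in $(0,T/2)$ with $\mathcal I_3\mathcal I_4\ne0$. By continuity, the same $\zeta$ works for nearby $p_0$. Let $u_1$ and $u_2$ be the linear inputs generated by $\zeta(t)$ and $\zeta(t-T/2)$. Choose smooth inputs $e_1,\dots,e_6$ whose linear lateral end states form a basis. Apply
$$
u=\alpha u_1-\beta u_2+\sum_{j=1}^6\eta_je_j \tag{12}
$$
to the nonlinear system. The end state is analytic in $(\alpha,\beta,\eta,p_0)$.

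Put $s=|\alpha|+|\beta|$. The inputs $u_1,u_2$ have zero linear end states. So the implicit function theorem gives an analytic $\eta(\alpha,\beta,p_0)=O(s^2)$ for which the lateral state vanishes at time $T$. The resulting motion differs by $O(s^2)$ from the linear motion generated by $\alpha\zeta(t)-\beta\zeta(t-T/2)$.

By (1),
$$
\frac{d}{dt}(n+cp\sin\vartheta)=\frac{cn\sin\vartheta}{N}\dot Y .
$$
Integrating, and noting that $\vartheta^2\dot\vartheta$ is a total derivative, we get
$$
n(T)=-\frac{\mu c^2p_0}{E_0}\,\mathcal I_3\,(\alpha^3-\beta^3)+O(s^4). \tag{13}
$$
Next integrate (8). Since $J(0)=\Phi_0(p_0)$ and $J(T)=\Phi_0(p(T))+O(s^6)$,
$$
p(T)=p_0+\frac{\mathcal I_4}{\Phi_0'(p_0)}(\alpha^4+\beta^4)+O(s^5). \tag{14}
$$

Set $\beta=\lambda\alpha$ and divide (13) by $\alpha^3$. The implicit function theorem at $(\alpha,\lambda)=(0,1)$ gives $\beta=\alpha+O(\alpha^2)$ with $n(T)=0$. This yields the maneuver, with $\kappa=2\mathcal I_4/\Phi_0'(p_0)$.

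The remainders are analytic, so they may be differentiated. Along this curve, the Jacobian determinant of (13), (14) with respect to $(\alpha,\beta)$ is a nonzero constant times $\alpha^5$, plus $O(\alpha^6)$. The derivative of the lateral end state with respect to $\eta$ is also invertible. Hence so is the full derivative. ∎

**Theorem 3.** *Fix two distinct nonzero speeds of the same sign. Let $T_\varepsilon$ be the infimum of the durations of $\varepsilon$-gentle motions from straight rolling at the first speed to straight rolling at the second. There is $C>0$, depending on the speeds and on $a,c,\mu$, such that*
$$
C^{-1}\varepsilon^{-4}\le T_\varepsilon\le C\varepsilon^{-4}
$$
*for all small $\varepsilon$. The upper bound is achieved by motions that end on the initial line with the initial heading.*

*Proof.* Let $p_0,p_1$ be the two values of $p$. Any such motion contains a time interval on which $p$ passes from $p_0$ to $p_1$ while staying between them. On this interval, $J$ changes by $\Phi_0(p_1)-\Phi_0(p_0)+O(\varepsilon^2)$, which is bounded away from zero. By (8) and (9), $\dot J=O(\varepsilon^4)$ there. This proves the lower bound.

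For the upper bound, cover the interval between $p_0$ and $p_1$ by finitely many intervals on which Lemma 4 holds uniformly with $T=1$. The maneuver is $\varepsilon$-gentle for $\alpha\le\varepsilon/C_1$. Take two values of $p$ in one of these intervals that differ by at most $\varepsilon^4/C_2$. By the intermediate value theorem, a maneuver leads from one of them to the other, and its reversal leads back. Concatenating $O(\varepsilon^{-4})$ such steps proves the claim. ∎

### C. Feedback stabilization

We use the following theorem of Coron [17], see also [14, Ch. 11]. Consider an analytic system of dimension at least four that has an equilibrium $\mathbf z_*$ for $u=0$ and satisfies the strong accessibility rank condition there. Suppose that, for every $T>0$, all states near $\mathbf z_*$ can be steered to it in time $T$, by inputs that depend continuously in $L^1$ on the initial state and tend uniformly to zero as that state tends to $\mathbf z_*$. Then, for every $T>0$, there is a continuous $T$-periodic feedback, vanishing at $\mathbf z_*$, that makes $\mathbf z_*$ locally asymptotically stable and brings all nearby solutions to it within time $T$.

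**Theorem 4.** *Let $p_0\ne0$ and $T>0$. There is a continuous $T$-periodic feedback $u(\mathbf z,t)$ under which $\mathbf z_*(p_0)$ is locally asymptotically stable, and all solutions starting sufficiently close reach it within time $T$. No continuous feedback $u(\mathbf z)$ makes $\mathbf z_*(p_0)$ locally asymptotically stable.*

*Proof.* Lemma 1 includes the time coordinate, so it gives the strong accessibility rank condition. It remains to construct the inputs.

Let $\Psi(\mathbf z,\mathbf c)$ be the end state from $\mathbf z$ under (12), where $\mathbf c=(\alpha,\beta,\eta)$. Let $\mathbf c(\alpha)$, $0<\alpha\le\alpha_0$, be the parameters of the maneuver. By Lemma 4 and the implicit function theorem, the equation
$$
\Psi(\mathbf z,\mathbf c)=\mathbf z_*(p_\alpha)
$$
has a continuous solution $\mathbf c(\mathbf z,\alpha)$ on a neighborhood of $\{\mathbf z_*(p_0)\}\times(0,\alpha_0]$, with $|\mathbf c(\mathbf z,\alpha)-\mathbf c(\alpha)|\le\alpha$. This neighborhood contains a set of the form $|\mathbf z-\mathbf z_*(p_0)|\le\varrho(\alpha)$, $0<\alpha\leq\alpha_0$, where $\varrho$ is continuous and strictly increasing and $\varrho(0)=0$.

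For $\mathbf z\neq\mathbf z_*(p_0)$ close to $\mathbf z_*(p_0)$, set $\alpha=\varrho^{-1}(|\mathbf z-\mathbf z_*(p_0)|)$. Apply the input with parameters $\mathbf c(\mathbf z,\alpha)$, and then the reversal of the maneuver with amplitude $\alpha$. The state arrives at $\mathbf z_*(p_0)$ at time $2T$. The input is continuous in $\mathbf z$ in the uniform norm, and its size is $O(\alpha)$. Since $T$ is arbitrary, Coron's theorem applies.

For the last claim, Brockett's necessary condition [18], [14, Ch. 11] requires the image of the right-hand side to contain a neighborhood of zero. This fails because $\dot\vartheta=0$ forces $\dot n=0$. ∎

## V. Conclusion

One force along the axle makes the ideal rolling unicycle controllable in all ten states, apart from the invariant motions with zero yaw and pitch rates. The rank deficiency found in [3] is thus a property of the linearization. Between straight rolling states of nonzero speed, the motions can also be chosen to respect friction and ground clearance.

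With small motions, the speed responds only at fourth order, so the propulsion actuator of [5], [6] remains useful in practice. Theorems 1 and 4 are existence results. Explicit feedback laws and the effect of rolling resistance are left for future research.

## Appendix A. Model derivation

We use the frame of [3], whose second axis is the axle and whose angular velocity is $(\omega_1,\omega_3\tan\vartheta,\omega_3)$. In this frame:

- the wheel center has velocity $(\omega_2,-\omega_1,0)$;
- the point mass has velocity $(\omega_2-r\omega_3,\sigma,r\omega_1)$;
- the wheel has angular momentum $(a\omega_1,c\omega_2,a\omega_3)$ about its center.

The acceleration of the mass has the components
$$
\begin{aligned}
d_1&=\dot\omega_2-r\dot\omega_3-2\dot r\omega_3+\omega_1\omega_3(1+r\tan\vartheta),\\
d_2&=\dot\sigma-r\omega_1^2+\omega_3(\omega_2-r\omega_3),\\
d_3&=r\dot\omega_1+2\dot r\omega_1-\omega_1^2-\omega_3(\omega_2-r\omega_3)\tan\vartheta .
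\end{aligned}
$$
Appell's equations for $\omega_1,\omega_2,\omega_3,\sigma$ are
$$
\begin{aligned}
(1+a)\dot\omega_1-(1+c)\omega_2\omega_3+a\omega_3^2\tan\vartheta+\mu rd_3&=\sin\vartheta-\mu r\cos\vartheta+u,\\
(1+c)\dot\omega_2+\omega_1\omega_3+\mu d_1&=0,\\
a\dot\omega_3+c\omega_1\omega_2-a\omega_1\omega_3\tan\vartheta-\mu rd_1&=0,\\
\mu d_2&=u-\mu\sin\vartheta .
\end{aligned}
$$
For $a=1/4$ and $c=1/2$, the left-hand sides are the derivatives of the acceleration energy given in [3].

The fourth equation gives $\dot\sigma$. The first minus the fourth gives $\dot K=\tau$. The second gives $\dot p=\dot\psi\dot Y$. Finally, $A$ times the third plus $\mu r$ times the second gives
$$
\frac{d}{dt}(E\omega_3)-E\omega_1\omega_3\tan\vartheta+cp\,\omega_1=0,
$$
which is the equation for $n=E\omega_3\cos\vartheta$.

The constraint forces do no work. Hence the energy
$$
H=\frac{D-\mu}{2}\omega_1^2+\frac\mu2\sigma^2+\frac1{2A}\Big(p^2+\frac{n^2}{N}\Big)+Z \tag{15}
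$$
satisfies $\dot H=u\dot r$.

## Appendix B. Accessibility of the unicycle

Here we prove Lemma 1. Let $\mathcal L$ be the distribution spanned by the Lie algebra, on the set where $(p,n)\neq(0,0)$ and $r\in\mathbb R$. Since $f_0,f_1$ are analytic, the orbit theorem of Nagano and Sussmann [15, Ch. 5] partitions this set into immersed submanifolds with tangent spaces $\mathcal L$.

Call a smooth field *tangent* if it takes values in $\mathcal L$ everywhere. Tangent fields are closed under sums, brackets and multiplication by smooth functions. Their flows preserve each submanifold, and hence preserve $\mathcal L$.

*1) Removing the input.* Replace the coordinate $\sigma$ by $v=\dot r$. Then $f_1$ is a positive multiple of $\partial_v$. Modulo $\partial_v$, we have $f_0=vG+F$, where
$$
F=\frac KD X_\vartheta+\tau\partial_K+Q,\qquad
Q=\dot\varphi\,e+\dot\psi\,\partial_\psi+\partial_t,\qquad
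e=\partial_\varphi+\cos\psi\,\partial_x+\sin\psi\,\partial_y .
$$
Here $\dot\varphi,\dot\psi$ are the functions in (3). Neither $G$ nor $F$ depends on $v$. Bracketing with $\partial_v$ shows that $G$, and then $F$, are tangent.

*2) Sending the mass to infinity.* Consider the tangent field $\widehat G=(D/\mu)G$. Along its integral curves, $d\vartheta/dr=\mu/D$, and
$$
\int_{-\infty}^{\infty}\frac\mu D\,dr=\pi\sqrt{\mu/D_0}<\pi .
$$
So, in at least one direction, $|r|\to\infty$ while $\vartheta$ tends to a limit in $(-\pi/2,\pi/2)$. In the coordinate $\rho=1/r$,
$$
\widehat G=\partial_\vartheta-\frac{\rho^2D}{\mu}\partial_\rho+\frac{n(D\cos\vartheta-Z)}{N}\partial_p-cp\cos\vartheta\,\partial_n .
$$
This field is smooth across $\rho=0$, and its $(p,n)$ part is linear. The curve therefore reaches $\rho=0$ at a finite parameter value $s_*$, and the extended flow $\phi_{s_*}$ is a local diffeomorphism.

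As $\rho\to0$, the fields $X_\vartheta$ and $Q$ stay bounded, and $\omega_3=O(\rho^2)$. By (2), $\rho\tau\to-\mu\cos\vartheta$. Thus
$$
\rho F\longrightarrow-\mu\cos\vartheta\,\partial_K .
$$
Pull $\rho F$ back to the initial point of the curve by $\phi_s$. Before $s_*$, this gives a vector in $\mathcal L$ at that point. Since $\widehat G$ commutes with $\partial_K$, these vectors converge, as $s\to s_*$, to a nonzero multiple of $\partial_K$. A linear subspace is closed, so $\partial_K$ is tangent.

We have also shown that $\tau$ is unbounded on every maximal integral curve of $G$. By analyticity, it cannot vanish on an arc. This proves the second claim of the lemma.

*3) The momenta.* Since $[\partial_K,F]=X_\vartheta/D$, the fields $X_\vartheta$, $X_r$ and $Q$ are tangent. By (5), so are $B$ and
$$
[X_r,B]=\Big(\partial_rb+\frac{2\mu}{E\cos\vartheta}\Big)n\,\partial_p .
$$
At $r=0$, we have $\partial_rb=2(1+c)(1+\mu)\cos\vartheta/(cN)>0$. Thus $\partial_p,\partial_n\in\mathcal L$ wherever $r=0$ and $n\neq0$.

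Any point can be moved to $r=0$ by the flow of $X_r$. If then $n=0$, we have $p\ne0$, and a short flow of $X_\vartheta$ makes $n\neq0$. Both flows preserve $\mathcal L$ and the span of $\partial_p,\partial_n$. Hence $\partial_p$ and $\partial_n$ are tangent.

*4) The hidden states.* We have $[\partial_p,Q]=e/A$, and $[\partial_n,Q]=\partial_\psi/N$ modulo $e$. So $e$, $\partial_\psi$ and $\partial_t$ are tangent. The brackets $[\partial_\psi,e]$ and $[\partial_\psi,[\partial_\psi,e]]$ span $\partial_x,\partial_y$. The eleven tangent fields
$$
\partial_v,\ \partial_K,\ X_\vartheta,\ X_r,\ \partial_p,\ \partial_n,\ e,\ \partial_\psi,\ \partial_x,\ \partial_y,\ \partial_t
$$
are independent everywhere. ∎

The conclusion is pointwise, so it holds for every stroke even though the proof uses large $r$.

## Appendix C. Recurrence of the unicycle with a spring

Here we prove Lemma 2. For $u=-V'(r)$, only two terms contribute to the divergence of (1):
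$$
\frac{\partial\dot r}{\partial r}=-\frac{2\mu r\omega_1}{D-\mu},\qquad
\frac{\partial\dot\sigma}{\partial\sigma}=\frac{2\mu r\omega_1}{D-\mu}.
$$
They cancel, so the flow preserves volume. It also preserves $H+V$.

Let $\mathcal S=\{\mathbf x\in\mathcal B_I:H+V<h\}$. By (15) and $Z\ge-\mu|r|$, the coordinate $r$ is confined on $\mathcal S$ to a compact subset of $I$, and
$$
|\dot\vartheta|,\ |K|,\ |\sigma|,\ |p|\le C,\qquad |n|\le C\cos\vartheta .
$$
Hence $\mathcal S$ has finite volume, and the layer $\mathcal S_\ell=\mathcal S\cap\{|\vartheta|>\pi/2-\ell\}$ has volume $O(\ell^2)$. A solution in $\mathcal S$ can end in finite time only if $|\vartheta|\to\pi/2$.

Fix $T,\ell_0>0$. Let $\mathcal N$ be the set of points of $\mathcal S\setminus\mathcal S_{\ell_0}$ whose solutions end by time $T$. For $\ell<\ell_0$, each of these solutions spends time at least $\ell/C$ in $\mathcal S_\ell$. Fubini's theorem and volume preservation give
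$$
\frac\ell C\operatorname{vol}\mathcal N\le T\operatorname{vol}\mathcal S_\ell=O(\ell^2).
$$
Letting $\ell\to0$ gives $\operatorname{vol}\mathcal N=0$. Taking countable unions over $T$ and $\ell_0$, almost every solution in $\mathcal S$ exists for all positive times. Poincaré's recurrence theorem now applies to the time-one map. Since $h$ was arbitrary, the lemma follows. ∎

## Appendix D. Nonvanishing of the integrals in (11)

Both integrals are polynomial functionals on the space of smooth functions supported in the given interval. It suffices to show that neither vanishes identically, since then neither does their product.

Consider a functional $\int(M_\vartheta\dot\vartheta+M_r\dot r)\,dt$, where $M_\vartheta,M_r$ depend on $(\vartheta,r)$, and put $q=\partial_\vartheta M_r-\partial_rM_\vartheta$. Its first variation is $\int q\,(\dot r\,\delta\vartheta-\dot\vartheta\,\delta r)\,dt$. Since $L_\vartheta$ and $L_r$ are even polynomials, its variational derivative with respect to $\zeta$ is
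$$
L_\vartheta(\partial_t)(q\dot r)-L_r(\partial_t)(q\dot\vartheta). \tag{16}
$$
If the functional vanished identically, so would (16). This expression is local, so we may test it on a $\zeta$ that equals an exponential on a subinterval.

For $\mathcal I_3$, we have $q=2\vartheta$. With $\zeta=e^{\lambda t}$, (16) equals
$$
24\mu(a+\nu)\lambda^7L_\vartheta(\lambda)\,e^{2\lambda t},
$$
which is nonzero for $\lambda=2$.

For $\mathcal I_4$, note that the lowest-order parts of $X_\vartheta$ and $X_r$ in $(\vartheta,r,n)$ are $\partial_\vartheta-cp\,\partial_n$ and $\partial_r$. By (9), $q$ is therefore the quadratic part of
$$
X_\vartheta W_r-X_rW_\vartheta=-\mu X_\vartheta\tau-X_r(D\tau)-[X_r,X_\vartheta]\Phi, \tag{17}
$$
evaluated at $p=p_0$ and $n=-cp_0\vartheta$. On the set $\vartheta=n=0$, (2) and (5) give
$$
X_\vartheta\tau=1+\mu-\frac{cp^2}{E},\qquad
X_r(D\tau)=-\mu(D_0+3\mu r^2),\qquad
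[X_r,X_\vartheta]\Phi=\frac{\mu(cp^2+aE_0)}{E}.
$$
So (17) equals $\mu^2r^2\big(3+a(1+c)/E\big)$ there, and
$$
q(0,r)=q_0r^2,\qquad q_0=\mu^2\Big(3+\frac{1+c}{A}\Big)>0 .
$$
With $\zeta=e^t$, we have $\vartheta=0$ and $r=(a+\nu)e^t$. Then (16) equals $72\mu q_0(a+\nu)^3e^{3t}\neq0$. ∎
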